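# DISTRIBUTION OF DUALITY GAPS IN NONCONVEX GEOMETRIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract:** Peterson's duality theorem for geometric programming with explicit constraints needs no convexity, and it bounds the duality gap from below by zero. Assuming only that the dual problem is consistent, we prove a reverse inequality throughout the relative interior of the convex hull of the feasible perturbations. Nonconvex constraints are relaxed by explicit amounts. The error depends on an integer vector, whose factorial moments over any compact convex set of perturbations are bounded by mixed volumes. These mixed volumes are finite when the nonconvex parts of the data are bounded.

This extends the worst-case estimates of Shapley–Folkman type to bounds on the distribution of the gap. For completely separable lower semicontinuous problems on a box, with a subspace as cone and no explicit constraints, the distribution bound is attained in the limit by adding linear terms to any given problem.

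## 1. Introduction.

Peterson [13] formulated a duality theory for geometric programming that allows explicit constraints in both problems. His main duality theorem [13, Theorem 5A] holds for arbitrary functions. It shows that the two objective values have a nonnegative sum, and that the sum vanishes exactly at solutions of the extremality conditions. It leaves open how large the duality gap can be and how often it vanishes. For convex data, Peterson [14] and McLinden [11] later excluded gaps under relative interior hypotheses.

For nonconvex separable problems the principal estimates come from the Shapley–Folkman lemma [18]. With $m$ coupling constraints, Aubin and Ekeland [3] bounded the gap by $m+1$ times the largest nonconvexity of a term. Udell and Boyd [19] obtained the sum of the $m$ largest nonconvexities for linear constraints, and Bi and Tang [5] refined this by counting the points that each term must mix. Ranks of the coupling matrices are exploited in [21], and approximate Carathéodory theorems in [10].

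Such estimates do not describe how the gap is distributed over a family of problems. The closest work known to us in that direction is of two kinds. Hübner [9] relates the existence of market equilibria to the share of nonconvex participants. Fradelizi, Madiman, Marsiglietti and Zvavitch [6] study the volume by which a Minkowski sum falls short of its convex hull.

This paper bounds the distribution of the gap over Peterson's family of perturbed problems. Part (i) of the main theorem in section 5 is the Shapley–Folkman estimate in his format. The new content is part (ii), which limits how often each error can occur.

For an illustration, suppose that $p$ functions on a common convex body in $E_m$ are coupled by prescribing the sum of their arguments. Suppose that $q\ge m$ of them have nonconvexity $\rho$ and that the others are convex. The estimate in [19] is $m\rho$. Corollary 5A1 shows that there is no gap at all on a proportion at least $(1-q/p)^m$ of the family. Section 6 proves that the distribution bounds are best possible when the cone is a subspace, the domains are polytopes, and there are no explicit constraints.

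The proofs use standard convex analysis [16], Prékopa's theorem [15], and the properties of mixed volumes recalled in section 3.

## 2. Geometric Programming Families.

We take the following data from [13], extending every function by $+\infty$ outside its domain.

(I) $I$ and $J$ are disjoint finite sets of positive integers. For $k\in\{0\}\cup I\cup J$, the real function $g_k$ has a nonempty domain $C_k\subseteq E_{n_k}$. Its conjugate $h_k(y)=\sup_z\{\langle y,z\rangle-g_k(z)\}$ has a nonempty domain $D_k$.

(II) $X$ is a nonempty cone in $E_n=\prod_kE_{n_k}$, and $Y=\{y:\langle x,y\rangle\ge0\text{ for all }x\in X\}$.

(III) For $\kappa,\lambda>0$, put $g_j^+(z,\kappa)=\kappa g_j(z/\kappa)$ and $h_i^+(y,\lambda)=\lambda h_i(y/\lambda)$. The functions $g_j^+(\cdot,0)$ and $h_i^+(\cdot,0)$ are the support functions of $D_j$ and $C_i$.

**PROBLEM $A(u,\mu)$.** Find
$$\varphi(u,\mu)=\inf\Big\{g_0(x^0+u^0)+\sum_Jg_j^+(x^j+u^j,\kappa_j)\ :\ x\in X,\ \kappa\ge0,\ g_i(x^i+u^i)+\mu_i\le0\ (i\in I)\Big\}.$$

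**DUAL PROBLEM.** Put $H(y,\lambda)=h_0(y^0)+\sum_Ih_i^+(y^i,\lambda_i)$ and
$$T=\{(y,\lambda):y\in Y,\ \lambda\ge0,\ H(y,\lambda)<\infty,\ h_j(y^j)\le0\ (j\in J)\}.$$
Find
$$\Psi(u,\mu)=\inf_{(y,\lambda)\in T}\{H(y,\lambda)-\langle u,y\rangle-\langle\mu,\lambda\rangle\}.$$

At $(u,\mu)=(0,0)$ these are Peterson's geometric dual problems. **Our only standing hypothesis beyond (I)–(III) is that $T$ is nonempty.**

Let $X_0$ be the largest subspace with $X+X_0=X$, and let $P$ be the orthogonal projection onto $X_0^\perp$. Since $Y\subseteq X_0^\perp$, both infima depend on $u$ only through $Pu$. We therefore take $u\in X_0^\perp$ and write $\omega=(u,\mu)$.

Let $\Omega$ be the convex hull of those $\omega$ for which $A(\omega)$ is consistent, and put $m=\dim\Omega$. Volumes are $m$-dimensional; when $m=0$, a point has volume one. Lemma 4a shows that the *duality gap*
$$\gamma(\omega)=\varphi(\omega)+\Psi(\omega)$$
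is well defined on the relative interior $\operatorname{ri}\Omega$. It equals $+\infty$ where $A(\omega)$ is inconsistent. Peterson's inequality is $\gamma\ge0$. If $\gamma$ is not measurable, our bounds refer to outer measure and upper integrals.

We next divide the problem into *terms* $f_l$, indexed by a finite set $L$.

- For $k\in\{0\}\cup I$, write $g_k$ as a sum of functions of disjoint groups of variables. A single summand is allowed, so no separability is assumed.
- Each $j\in J$ contributes the term $f_j(z)=\inf_{\kappa\ge0}g_j^+(z,\kappa)$.
- The cone contributes the term $f_*$, equal to $0$ on $X$ and $+\infty$ elsewhere.

Let $L_i$ index the terms of $g_i$ for $i\in I$, and let $L_0$ index all remaining terms. Put $P_*=-P$. For $l\ne*$, let $P_l$ be the restriction of $P$ to the coordinates of $f_l$. With $e_i$ the unit vector belonging to $\mu_i$, define
$$\Lambda_l(z,\alpha)=\begin{cases}(P_lz,\,0),&l\in L_0,\\ (P_lz,\,-\alpha e_i),&l\in L_i,\ i\in I.\end{cases}$$
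Writing $S_l$ for the epigraph of $f_l$, we have
$$\varphi(\omega)=\inf\Big\{\sum_{L_0}\alpha_l:\ (z_l,\alpha_l)\in S_l,\ \sum_L\Lambda_l(z_l,\alpha_l)=\omega\Big\}.\tag{1}$$
Indeed, for $z=(z_l)_{l\neq *}$, the first component of the equation can be met by some $z_*\in X$ exactly when $z-u\in X$. The second can be met exactly when $g_i(z^i)+\mu_i\le0$ for all $i$. Consequently
$$\Omega=\sum_LU_l,\qquad\text{where }U_l=\Lambda_l(\operatorname{conv}S_l).$$

The *hole* of a term is the set $(\operatorname{conv}S_l)\setminus S_l$. It is empty exactly when $f_l$ is convex. As in [5], the size of the nonconvexity is measured by
$$\rho_l(r)=\sup\Big\{f_l\Big(\sum_{\beta=0}^r\theta_\beta z_\beta\Big)-\sum_{\beta=0}^r\theta_\beta f_l(z_\beta)\Big\},\qquad \rho_l=\sup_r\rho_l(r),$$
where the first supremum runs over convex combinations of $r+1$ points of the domain. Thus $\rho_l(0)=0$. A *type* is a vector $d=(d_l)_{l\in L}$ of nonnegative integers. Its errors are
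$$\varepsilon_k(d)=\sum_{l\in L_k}\rho_l(d_l)\quad(k\in\{0\}\cup I),\qquad \varepsilon(d)=(\varepsilon_i(d))_{i\in I}.$$
For types $a$ and $d$ we write $|a|=\sum a_l$, $t^a=\prod t_l^{a_l}$ and $\binom da=\prod\binom{d_l}{a_l}$.

## 3. Mixed Volumes and the Splitting Inequality.

For nonempty compact convex sets $Q$ and $K=(K_l)_{l\in L}$ in $E_m$, Minkowski's theorem gives
$$\operatorname{vol}\Big(Q+\sum t_lK_l\Big)=\sum_{|a|\le m}V_a(Q,K)\,t^a\qquad(t\ge0).$$
Each coefficient is a multinomial coefficient times a mixed volume. It is nonnegative, and is translation invariant, monotone and continuous in each set. It does not depend on $K_l$ when $a_l=0$, or on $Q$ when $|a|=m$ [17, §5.1]. For unbounded closed convex $K_l$, we define it as the supremum over compact convex subsets. We use the convention $0\cdot\infty=0$.

For positive semidefinite matrices, let $D_a(M,(M_l))$ be the coefficient of $t^a$ in $\det(M+\sum t_lM_l)$. It is nonnegative, by the Cauchy–Binet formula applied to rank-one decompositions of the matrices.

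If $f$ is smooth and convex on $E_m$ and $Z$ is Borel, the area formula gives
$$\int_Z\det\nabla^2f=\operatorname{vol}\nabla f(Z),\tag{2}$$
because a point with nonsingular Hessian shares its gradient with no other point. Suppose also that $f$ differs by a bounded function from the support function $\sigma_Q$. Then its conjugate has domain $Q$, so $\operatorname{ri}Q\subseteq\nabla f(E_m)\subseteq Q$.

The first lemma is a local form of the integral representation of mixed volumes used in [7] and [1].

**Lemma 3a.** *Let $f$ and $f_l$ be smooth convex functions on $E_m$. Let $O$ be open, with $\nabla f(O)\subseteq Q$ and with $\nabla f_l(O)\subseteq K_l$ whenever $a_l>0$, these sets being compact and convex. Then*
$$\int_OD_a(\nabla^2f,(\nabla^2f_l))\le V_a(Q,K).$$

*Proof.* Discard the indices with $a_l=0$. By monotone convergence we may assume that $O$ is bounded and nonempty. For a large constant $C$, the convex function
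$$\hat f(\xi)=\max\Big\{\sup_{\eta\in O}\big[f(\eta)+\langle\nabla f(\eta),\xi-\eta\rangle\big],\ \sigma_Q(\xi)-C\Big\}$$
agrees with $f$ on $O$, and $\hat f-\sigma_Q$ is bounded. Define $\hat f_l$ in the same way from $f_l$ and $K_l$.

Mollifying gives smooth convex functions $\tilde f,\tilde f_l$ that still differ boundedly from the support functions. By (2),
$$\int_{E_m}\det\Big(\nabla^2\tilde f+\sum t_l\nabla^2\tilde f_l\Big)=\operatorname{vol}\Big(Q+\sum t_lK_l\Big)\qquad(t\ge0).$$
The coefficients of the integrand are nonnegative, hence integrable. Comparing coefficients gives $\int_{E_m}D_a(\nabla^2\tilde f,(\nabla^2\tilde f_l))=V_a(Q,K)$. As the mollifier shrinks, the Hessians converge on $O$ to those of $f$ and $f_l$. Fatou's lemma completes the proof. q.e.d.

Now take, for each $l$, a finite nonempty family of points $p_{l\beta}\in E_m$ with costs $c_{l\beta}$. Suppose that $\Pi=\sum_l\operatorname{conv}\{p_{l\beta}\}$ has dimension $m$. For $\omega\in\Pi$ consider the linear program
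$$\min\Big\{\sum_{l,\beta}\theta_{l\beta}c_{l\beta}:\ \theta\ge0,\ \sum_\beta\theta_{l\beta}=1\ (l\in L),\ \sum_{l,\beta}\theta_{l\beta}p_{l\beta}=\omega\Big\}.\tag{3}$$

Call a tuple $B=(B_l)$ of nonempty index sets *dependent* if some nonzero vector $\eta$ supported on $B$ satisfies $\sum_\beta\eta_{l\beta}=0$ for every $l$, and $\sum\eta_{l\beta}p_{l\beta}=0$. Fix one such $\eta$ for each dependent tuple. Call the costs *generic* if $\sum\eta_{l\beta}c_{l\beta}\ne0$ for each of these finitely many vectors. Generic costs are dense.

**Lemma 3b (splitting inequality).** *For generic costs, (3) has a unique solution $\theta(\omega)$, which is a Borel function of $\omega$. Let $\delta_l(\omega)+1$ be the number of positive weights $\theta_{l\beta}(\omega)$, and put $x_l(\omega)=\sum_\beta\theta_{l\beta}(\omega)p_{l\beta}$. Then*
$$\sum_{l\in S}\delta_l\le\dim\sum_{l\in S}\operatorname{conv}\{p_{l\beta}\}\qquad(S\subseteq L),$$
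*and $|\delta|=m$ almost everywhere. Moreover, for all compact convex $Q,K_l$ and all $|a|\le m$,*
$$\int_{Q\cap\Pi}\binom{\delta(\omega)}a\prod_{l:\,a_l>0}\mathbf 1[x_l(\omega)\in K_l]\,d\omega\le V_a(Q,K).\tag{4}$$

When $|a|=m$, $Q=\Pi$ and $K_l=\operatorname{conv}\{p_{l\beta}\}$, equality in (4) is the classical computation of mixed volumes by mixed subdivisions [4, 8]. We need the inequality for arbitrary $a$, $Q$ and $K_l$.

*Proof.* For $\xi\in E_m$, let $B_l(\xi)$ be the set of indices maximizing $\langle\xi,p_{l\beta}\rangle-c_{l\beta}$. Any dependence $\eta$ supported on $B(\xi)$ would satisfy $\sum\eta_{l\beta}c_{l\beta}=0$. Hence $B(\xi)$ is independent.

By linear programming duality, all solutions of (3) are supported on one such tuple, and every feasible $\theta$ supported on such a tuple is a solution. Independence therefore gives uniqueness and the dimension inequalities. It also shows that $\theta(\omega)$ is affine on each of the finitely many cells
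$$\Pi_B=\sum_l\operatorname{conv}\{p_{l\beta}:\beta\in B_l\},\qquad B=B(\xi),$$
and these cells cover $\Pi$. Almost every $\omega$ is interior to a cell of dimension $m$. There $\delta$ equals $d^B=(|B_l|-1)_{l\in L}$, and $|d^B|=m$. For each such full cell choose $\xi_B$ with $B(\xi_B)=B$. These points are distinct.

For $\tau>0$ introduce the smooth convex functions
$$q_l^\tau(\xi)=\tau\log\sum_\beta\exp\frac{\langle\xi,p_{l\beta}\rangle-c_{l\beta}}\tau,\qquad q^\tau=\sum_lq_l^\tau .$$
Up to an additive constant, $\tau^{-1}q_l^\tau(\xi_B+\tau\zeta)$ equals $\log\sum_\beta\exp(\langle\zeta,p_{l\beta}\rangle-s_{l\beta}/\tau)$, where $s_{l\beta}\ge0$ vanishes exactly on $B_l$. As $\tau\to0$, this converges locally uniformly, together with its derivatives, to
$$k_l^B(\zeta)=\log\sum_{\beta\in B_l}e^{\langle\zeta,p_{l\beta}\rangle}.$$
Put $k^B=\sum_lk_l^B$ and
$$Z_B=\{\zeta:\nabla k^B(\zeta)\in Q,\ \nabla k_l^B(\zeta)\in K_l\text{ whenever }a_l>0\}.$$

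Let $Q',K_l'$ be compact convex neighborhoods of $Q,K_l$, and let $Z_B^R=Z_B\cap\{|\zeta|\le R\}$. For small $\tau$ the sets $\xi_B+\tau Z_B^R$ are disjoint. They also lie in the open set on which $\nabla q^\tau\in\operatorname{int}Q'$ and $\nabla q_l^\tau\in\operatorname{int}K_l'$ whenever $a_l>0$.

Apply Lemma 3a to that open set and substitute $\xi=\xi_B+\tau\zeta$. The powers of $\tau$ cancel, because $D_a$ is homogeneous of degree $m$. Let $\tau\to0$, then let $R\to\infty$ and shrink the neighborhoods. We obtain
$$\sum_B\int_{Z_B}D_a(\nabla^2k^B,(\nabla^2k_l^B))\le V_a(Q,K).\tag{5}$$

The matrix $\nabla^2k_l^B$ has rank at most $d_l^B$. So the polynomial $\det\sum_l s_l\nabla^2k_l^B$ has degree at most $d_l^B$ in $s_l$. Being homogeneous of degree $m=|d^B|$, it equals $s^{d^B}\det\nabla^2k^B$. Taking $s_l=1+t_l$ shows that the integrand in (5) is $\binom{d^B}a\det\nabla^2k^B$.

Finally, $\nabla k^B$ covers the interior of $\Pi_B$. If $\omega=\nabla k^B(\zeta)$, then $\nabla k_l^B(\zeta)=x_l(\omega)$, by the independence of $B$. By (2), the summand for $B$ in (5) is therefore the contribution of $\Pi_B$ to the left side of (4). q.e.d.

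## 4. The Convexified Family.

Let $F(\omega)$ be the infimum in (1) with each $S_l$ replaced by $\operatorname{conv}S_l$. Then $F$ is convex, its domain is $\Omega$, and $F\le\varphi$.

**Lemma 4a.** *On $\operatorname{ri}\Omega$ the function $F$ is finite and equals $-\Psi$.*

*Proof.* For $y\in X_0^\perp$, the conjugate $F^*(y,\lambda)$ is a sum of suprema over the individual terms. These are computed as in [13, Lemmas 6a and 6b].

- The terms of $g_0$ give $h_0(y^0)$.
- The terms of $g_i$ give $\sup\{\langle y^i,z\rangle-\lambda_i\alpha:\alpha\ge g_i(z)\}$. This is $h_i^+(y^i,\lambda_i)$ for $\lambda_i\ge0$, and $+\infty$ otherwise.
- The supremum of $\langle y^j,z\rangle-g_j^+(z,\kappa)$ over $z$ is $\kappa h_j(y^j)$ for $\kappa>0$. It is $0$ for $\kappa=0$ and $y^j\in D_j$. Thus $f_j$ gives $0$ if $h_j(y^j)\le0$, and $+\infty$ otherwise.
- The cone gives $0$ if $y\in Y$, and $+\infty$ otherwise.

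Hence $F^*$ equals $H$ on $T$ and $+\infty$ elsewhere, so $F^{**}=-\Psi$. Since $T$ is nonempty, $F$ and all the terms have affine minorants. A proper convex function agrees with its biconjugate on the relative interior of its domain [16, Theorems 7.4 and 12.2]. q.e.d.

Whenever volumes are computed, we translate each $U_l$ into the subspace parallel to $\Omega$ and identify that subspace with $E_m$. The next lemma carries section 3 over to arbitrary terms.

**Lemma 4b.** *There are increasing polytopes $\Omega_N\subseteq\Omega$ whose union contains $\operatorname{ri}\Omega$, and Borel maps $s_l^N=(z_l^N,\alpha_l^N)$ and $\delta_l^N$ on $\Omega_N$, such that:*

(i) *$s_l^N(\omega)$ is a convex combination of $\delta_l^N(\omega)+1$ points of $S_l$, and $\sum_L\Lambda_ls_l^N(\omega)=\omega$;*

(ii) *$\sum_{L_0}\alpha_l^N(\omega)\to-\Psi(\omega)$ for every $\omega\in\operatorname{ri}\Omega$;*

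(iii) *$\sum_S\delta_l^N\le\dim\sum_SU_l$ for every $S\subseteq L$, and $|\delta^N|=m$ almost everywhere;*

(iv) *inequality (4) holds with $\Pi=\Omega_N$, $\delta=\delta^N$ and $x_l=\Lambda_ls_l^N$.*

*Proof.* Choose a dense sequence in each $S_l$. Define $F_N$ in the same way as $F$, using only the first $N$ points of each sequence, and let $\Omega_N$ be its domain. The decreasing limit $F_\infty\ge F$ is proper and convex. By density it has the same conjugate as $F$. Hence its domain contains $\operatorname{ri}\Omega$, and it agrees with $F$ there. In particular $\dim\Omega_N=m$ for large $N$, and we keep only these $N$.

The problem defining $F_N$ has the form (3). Make its costs generic by changing each by at most $1/N$. Let $s_l^N$ be the combination of the chosen points of $S_l$ with the optimal weights. The unmodified cost of this solution lies between $F_N$ and $F_N+2|L|/N$. With Lemma 4a this gives (ii), and Lemma 3b gives the rest. q.e.d.

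## 5. Duality Gaps and Their Distribution.

We can now state the reverse of Peterson's inequality. Neither the functions nor the cone need be convex or closed.

**Theorem 5A.** *For each $l$, let $K_l\subseteq\operatorname{aff}U_l$ be a nonempty closed convex set that contains the image under $\Lambda_l$ of the hole of $f_l$. Let numbers $c_a\ge0$ be given for $|a|\le m$. Then there is a Borel assignment of a type $d=d(\omega)$ to each $\omega=(u,\mu)\in\operatorname{ri}\Omega$ such that:*

(i) *$\sum_{l\in S}d_l\le\dim\sum_{l\in S}U_l$ for every $S\subseteq L$, and, whenever the errors of $d$ are finite,*
$$\varphi\big(u,\mu-\varepsilon(d)\big)+\Psi(u,\mu)\le\varepsilon_0(d);\tag{6}$$

(ii) *for every compact convex $Q\subseteq\operatorname{aff}\Omega$,*
$$\int_{Q\cap\Omega}\sum_ac_a\binom{d(\omega)}a\,d\omega\le\sum_ac_aV_a(Q,K);\tag{7}$$

(iii) *if $K_l\supseteq U_l$ for every $l$, then $|d|=m$ almost everywhere.*

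*Proof.* In the notation of Lemma 4b, put $d_l^N=\delta_l^N$ where $\Lambda_ls_l^N\in K_l$, and $d_l^N=0$ elsewhere. Then
$$f_l(z_l^N)\le\alpha_l^N+\rho_l(d_l^N).$$
In the first case this follows from the definition of $\rho_l(r)$. In the second case $s_l^N$ is not in the hole, so it belongs to $S_l$.

If the errors are finite, the points $(z_l^N,\alpha_l^N+\rho_l(d_l^N))$ are therefore admissible in (1) for the perturbation $(u,\mu-\varepsilon(d^N))$. Hence
$$\varphi\big(u,\mu-\varepsilon(d^N)\big)\le\sum_{L_0}\alpha_l^N+\varepsilon_0(d^N).\tag{8}$$

Put $\Phi(d)=\sum_ac_a\binom da$. The integrand of (4) is exactly $\binom{d^N}a$. Exhausting each $K_l$ by compact convex sets, we get
$$\int_{Q\cap\Omega_N}\Phi(d^N)\le\sum_ac_aV_a(Q,K).\tag{9}$$

For fixed $\omega$, the sequence $d^N(\omega)$ takes finitely many values. Among those taken infinitely often, let $d(\omega)$ be the lexicographically first minimizer of $\Phi$. This choice is Borel and does not depend on $Q$. It satisfies $\Phi(d(\omega))=\liminf_N\Phi(d^N(\omega))$, so (9) and Fatou's lemma give (7).

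Passing to the limit in (8) along the indices with $d^N(\omega)=d(\omega)$ gives (6). The dimension inequalities and (iii) follow from Lemma 4b(iii). q.e.d.

Wherever $d(\omega)=0$ the gap vanishes, even if the constraints are nonconvex. If the constraint functions are convex, (6) reads $0\le\gamma\le\varepsilon_0(d)$. Maximizing over $|d|\le m$ then recovers the estimate of Bi and Tang on $\operatorname{ri}\Omega$. The following corollary replaces that maximum by a distribution.

**Corollary 5A1.** *Suppose that $\Omega$ is bounded, which forces $I$ to be empty. Write $\operatorname{vol}(\sum t_lU_l)=\sum_{|a|=m}V_at^a$, and let $\mathbf d$ be a random type with $\Pr(\mathbf d=a)=V_a/\operatorname{vol}\Omega$. If $\omega$ is uniform on $\Omega$, then*
$$\Pr\big(\gamma(\omega)>t\big)\le\Pr\Big(\sum_l\rho_l(\mathbf d_l)>t\Big)\qquad(t\ge0).\tag{10}$$
*If every $\rho_l$ is finite, then*
$$\mathbb E\,\gamma(\omega)\le\sum_l\rho_l\Big(1-\frac{\operatorname{vol}\sum_{k\ne l}U_k}{\operatorname{vol}\Omega}\Big).$$

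*Proof.* A constraint term would place a ray in $\Omega$, so $I$ is empty. Take $K_l=\operatorname{cl}U_l$ and $Q=\operatorname{cl}\Omega$. For $|a|=|d|=m$ we have $\binom da=\mathbf 1[d=a]$ and $V_a(Q,K)=V_a$.

Put $c_a=0$ for $|a|<m$. For $|a|=m$, the choice $c_a=\mathbf 1[\varepsilon_0(a)>t]$ gives (10). The choice $c_a=\sum_{l:a_l>0}\rho_l$ gives the second inequality, since $\sum_{a:a_l=0}V_a=\operatorname{vol}\sum_{k\ne l}U_k$. q.e.d.

In the illustration of section 1, $U_*$ is a point and the other $p$ sets $U_l$ coincide. The probability that $\mathbf d$ vanishes on the $q$ nonconvex terms is thus $(1-q/p)^m$, as claimed there.

The next corollary allows explicit constraints and unbounded domains. Only the images of the holes must be bounded.

**Corollary 5A2.** *Suppose that the sets $K_l$ are compact. Let $\omega$ have an upper semicontinuous log-concave density $w$ on $\operatorname{aff}\Omega$, and count $\gamma$ as zero outside $\operatorname{ri}\Omega$. With $1_l$ the $l$-th unit type, put*
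$$\pi_l=\int_0^{\max w}V_{1_l}(\{w\ge s\},K)\,ds.$$
*Then*
$$\Pr(\gamma>0)\le\sum_l\pi_l .$$
*If, in addition, the constraint functions are convex and every $\rho_l$ is finite, then*
$$\mathbb E\,e^{s\gamma}\le\exp\sum_l\pi_l\,(e^{s\rho_l}-1)\qquad(s\ge0).$$
*For a normal density with any mean and covariance $\sigma^2$ times the identity, $\pi_l=\sigma^{-1}\,\mathbb E\max_{x\in K_l}\langle\xi,x\rangle$, where $\xi$ is standard normal.*

*Proof.* Fix $t_l\ge0$ and put $K_t=\sum t_lK_l$. Choose $c_0=0$, and $c_a=t^a$ for $a\ne0$. Then (7) becomes
$$\int_{Q\cap\Omega}\Big(\prod_l(1+t_l)^{d_l}-1\Big)\le\operatorname{vol}(Q+K_t)-\operatorname{vol}Q .$$
Set $d=0$ outside $\operatorname{ri}\Omega$, take $Q=\{w\ge s\}$, and integrate over $s$. This gives $\mathbb E\prod(1+t_l)^{d_l}\le M(1)$, where
$$M(r)=\int_0^{\max w}\operatorname{vol}(\{w\ge s\}+rK_t)\,ds=\int\max_{x\in rK_t}w(\omega-x)\,d\omega .$$

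A log-concave density decays exponentially, so $M$ is finite. By its first expression, $M$ is a polynomial with $M(0)=1$ and $M'(0)=\sum t_l\pi_l$. The integrand in its second expression is jointly log-concave in $\omega$ and $r\ge0$. Marginals of log-concave functions are log-concave [15], so $\log M$ is concave. Therefore
$$\mathbb E\prod_l(1+t_l)^{d_l}\le M(1)\le\exp\sum_lt_l\pi_l .$$

Taking all $t_l=t$ gives $t\Pr(\gamma>0)\le\exp(t\sum\pi_l)-1$, and the first assertion follows as $t\to0$. For the second, take $t_l=e^{s\rho_l}-1$ and use $\gamma\le\sum\rho_ld_l$. For a normal density, differentiation under the integral sign gives $M'(0)=\int\sigma_{K_t}(-\nabla w)$, which identifies $\pi_l$. q.e.d.

The estimate of $M(1)$ used here is McMullen's inequality for the Wills functional in the normal case [12, 20]; see [2] for log-concave versions.

A convex term has $\pi_l=0$, since $K_l$ may be a point. In the normal case the bounds depend on the coupling only through the Gaussian widths of the sets $K_l$, with no further dependence on $m$.

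## 6. Complete Separability and Sharpness.

For terms of one variable, the largest nonconvexity can be replaced by its whole profile. Let $f_l$ be a Borel term of $g_0$ that depends on one real variable. Let $\Gamma_l$ be the convex hull of its domain, and let $\breve f_l$ be its largest convex minorant. Put
$$\Delta_l=f_l-\breve f_l\quad\text{on }\Gamma_l,\qquad b_l=\Lambda_l(1,0).$$

**Theorem 6A.** *Suppose that every nonconvex term is a Borel term of $g_0$ in one real variable.*

(i) *For every compact convex $Q\subseteq\operatorname{aff}\Omega$,*
$$\int_{Q\cap\Omega}\gamma\le\sum_l|b_l|\,\operatorname{vol}_{m-1}(Q\,|\,b_l^\perp)\int_{\Gamma_l}\Delta_l .$$
*The sum runs over the nonconvex terms with $b_l\ne0$, and $Q\,|\,b_l^\perp$ is the orthogonal projection of $Q$ along $b_l$.*

(ii) *Suppose further that $I$ and $J$ are empty, $X$ is a subspace, and $g_0(z)=\sum_{l=1}^nf_l(z_l)$, with each $\Gamma_l$ of finite positive length. Choose an $m$-element set $\mathbf B\subseteq\{1,\dots,n\}$ with probability proportional to $|\det(b_l)_{l\in \mathbf B}|\prod_{l\in \mathbf B}|\Gamma_l|$. Let $Z_l$ be uniform on $\Gamma_l$, independently of one another and of $\mathbf B$. If $\omega$ is uniform on $\Omega$, then*
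$$\Pr\big(\gamma(\omega)>t\big)\le\Pr\Big(\sum_{l\in\mathbf B}\Delta_l(Z_l)>t\Big)\qquad(t\ge0).\tag{11}$$

*Proof.* In Lemma 4b, a scalar term of $g_0$ has $\delta_l^N\le1$, and $\delta_l^N=0$ if $b_l=0$. A convex term, or a term with $\delta_l^N=0$, satisfies $f_l(z_l^N)\le\alpha_l^N$. Every other term satisfies $f_l(z_l^N)\le\alpha_l^N+\Delta_l(z_l^N)$. Hence
$$\gamma(\omega)\le\liminf_N\sum_{l:\,\delta_l^N(\omega)=1}\Delta_l\big(z_l^N(\omega)\big),\tag{12}$$
where convex terms contribute zero.

Let $S$ be a set of scalar terms of $g_0$ with $\dim U_l=1$. Let $v_S(Q)$ be the coefficient of $\prod_St_l$ in $\operatorname{vol}(Q+\sum_St_l[0,b_l])$. Apply (4) with $a$ the indicator of $S$, and with $K_l$ the image of an arbitrary compact interval under $z\mapsto zb_l$. This proves
$$\int_{Q\cap\Omega_N}\mathbf 1[\delta_l^N=1\text{ for all }l\in S]\;\chi\big((z_l^N)_{l\in S}\big)\,d\omega\le v_S(Q)\int\chi\tag{13}$$
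when $\chi$ is the indicator of a box. Covering by boxes and monotone convergence extend it to all Borel $\chi\ge0$.

For $S=\{l\}$ we have $v_S(Q)=|b_l|\operatorname{vol}_{m-1}(Q\,|\,b_l^\perp)$. So (12), (13) and Fatou's lemma give (i).

In (ii), $U_*$ is a point. Thus, for almost every $\omega$, exactly $m$ scalar terms have $\delta_l^N=1$. For $|S|=m$ we have $v_S(Q)=|\det(b_l)_{l\in S}|$. Therefore (12), (13) and Fatou's lemma give
$$\operatorname{vol}\{\gamma>t\}\le\sum_{|S|=m}|\det(b_l)_{l\in S}|\ \operatorname{vol}\Big\{z\in\prod_S\Gamma_l:\sum_S\Delta_l(z_l)>t\Big\}.$$
Dividing by $\operatorname{vol}\Omega=\sum_{|S|=m}|\det(b_l)_{l\in S}|\prod_S|\Gamma_l|$ yields (11). q.e.d.

Adding linear functions to the terms changes neither $\Omega$ nor any $\Delta_l$. We now show that such additions exhaust the bound (11), whatever the subspace and the lower semicontinuous terms may be.

**Theorem 6B.** *Let $I$ and $J$ be empty, and let $X$ be any subspace.*

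(i) *In Theorem 6A(ii), suppose that each $\Gamma_l$ is compact and each $f_l$ is lower semicontinuous. Then there is $v\in E_n$ such that, for the objectives $g_0+R\langle v,\cdot\rangle$, the left side of (11) tends to the right side as $R\to\infty$, for every $t\ge0$.*

(ii) *Divide the variables into groups. For each group prescribe a polytope $\Gamma_l$ of positive dimension and a number $r_l\ge0$. Then there are lower semicontinuous terms $f_l^R$ with domains $\Gamma_l$, having $\rho_l(r)=r_l$ for all $r\ge1$, for which the left side of (10) tends to the right side as $R\to\infty$, for every $t\ge0$.*

*Proof.* In case (ii), let $f_l$ equal $0$ at the vertices of $\Gamma_l$ and $r_l$ on the rest of $\Gamma_l$. Then $\breve f_l=0$ on $\Gamma_l$.

In both cases, form (3) from the images under $P_l$ of the vertices of $\Gamma_l$, with generic costs. Let $c_l$ be the convex envelope of these vertex costs on $\Gamma_l$, and put $f_l^R=f_l+Rc_l$. In case (i), $c_l$ is affine, and its constant part does not affect the gap. In case (ii), $Rc_l\le f_l^R\le Rc_l+r_l$, so the nonconvexities are at most $r_l$; the midpoint of an edge gives equality. In both cases the largest convex minorant of $f_l^R$ is $\breve f_l+Rc_l$.

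Write $f$, $\breve f$ and $c$ for the sums over $l$, and fix $\omega\in\operatorname{ri}\Omega$. By Lemma 3b, the continuous function $c$ has a unique minimizer $z^*=z^*(\omega)$ on the compact set $\{z\in\prod\Gamma_l:Pz=\omega\}$. Let $\gamma_R$ be the gap for the terms $f_l^R$. If $\gamma_R(\omega)$ is finite, the primal problem has a minimizer $z^R$, and Lemma 4a gives
$$\gamma_R(\omega)\ge f(z^R)-\breve f(z^*)+R\,[c(z^R)-c(z^*)].$$
The function $f$ is bounded below, and the bracket is nonnegative. So $z^R\to z^*$ along any sequence $R\to\infty$ on which $\gamma_R(\omega)$ stays bounded. By lower semicontinuity,
$$\liminf_{R\to\infty}\gamma_R(\omega)\ge(f-\breve f)(z^*(\omega)).\tag{14}$$

It remains to find the distribution of the right side of (14).

In case (ii) it equals $\sum_lr_l\mathbf 1[\delta_l(\omega)\ge1]$. By (4), $\operatorname{vol}\{\delta=a\}\le V_a$ for $|a|=m$. Both sides sum to $\operatorname{vol}\Omega$, so all these inequalities are equalities. Thus $\delta$ is distributed as $\mathbf d$.

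In case (i), let $S(\omega)=\{l:\delta_l(\omega)=1\}$. The proof of (13) shows that the law of $(S,(z_l^*)_{l\in S})$ is dominated, as a measure, by the law of $(\mathbf B,(Z_l)_{l\in\mathbf B})$. Both have total mass one, so they are equal. The other coordinates of $z^*$ are endpoints, where $\Delta_l=0$. Thus the right side of (14) is distributed as $\sum_{l\in\mathbf B}\Delta_l(Z_l)$.

By (14) and Fatou's lemma, $\liminf_R\Pr(\gamma_R>t)$ is at least the right side of (11) in case (i), and of (10) in case (ii). Those inequalities themselves supply the opposite bound. q.e.d.

**Corollary 6B1.** *Under the hypotheses of Theorem 6B(i), the supremum of the gap over all $\omega\in\operatorname{ri}\Omega$ and all linear additions to $g_0$ equals*
$$\max\Big\{\sum_{l\in S}\rho_l:\ (b_l)_{l\in S}\text{ is a basis of }X^\perp\Big\}.$$

*Proof.* The dimension inequalities in Theorem 5A(i) make the vectors $b_l$ with $d_l>0$ linearly independent. This gives the upper bound.

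Each $\Delta_l$ vanishes at the endpoints of $\Gamma_l$ and is lower semicontinuous in its interior. Its essential supremum therefore equals its supremum $\rho_l$. Hence the right side of (11) is positive for every $t\ge0$ below the stated maximum, and Theorem 6B(i) gives the lower bound. q.e.d.

Three limitations should be noted. Nothing is asserted on the relative boundary of $\Omega$, where gaps occur even for convex data. The right side of (7) may be infinite when a hole has an unbounded image. Finally, sharpness has been proved only for the problems described in Theorem 6B.
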